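# Rank Minimization without Loss in Rank: An Approximation Scheme and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a matrix of minimum rank that lies in a convex set and satisfies $m$ linear inequalities, each up to an error $\epsilon$. The online learning algorithm of Meka, Jain, Caramanis and Dhillon exceeds the optimal rank by a factor $O(\kappa^2)$, where $1/\kappa$ is the error relative to the Frobenius norms of the data. We show that no loss in rank is necessary for orthogonally invariant sets, such as the Frobenius ball and its positive semi-definite part. For every fixed $\kappa$, our algorithm attains the optimal rank in polynomial time, however large that rank is. More generally, it can prescribe the entire spectrum of the solution. For arbitrary convex sets given by a single-constraint oracle, we prove that the best possible factor is exactly $\lceil\kappa^2\rceil$ for non-integer $\kappa^2$, unless P = NP.

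## 1. Introduction

Many learning problems ask for a low-rank matrix that is consistent with a large number of linear measurements. Meka et al. (2008) gave a common formulation, rank minimization over a polyhedron. For $A_1,\dots,A_m\in\mathbb R^{n\times n}$, $b\in\mathbb R^m$ and a compact convex set $\mathcal C$, it reads

$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad \operatorname{Tr}(A_iX)\ge b_i\ \ (1\le i\le m),\qquad X\in\mathcal C. \tag{RMP}$$

The set $\mathcal C$ is called *easy* if an efficient oracle solves the case $m=1$. Let $k^*$ be the optimal rank. Let $\Delta$ bound every $\|A_i\|_F+|b_i|$, and let $D\ge1$ bound the Frobenius norm on $\mathcal C$. We allow each inequality to be violated by $\epsilon$, and write

$$\kappa=\Delta D/\epsilon .$$

Meka et al. obtained rank $O(\kappa^2)\,k^*$ for every easy set. They asked whether the dependence on $\epsilon$ can be improved. They also suggested that it may be optimal in general, and conjectured a hardness factor of order $\Delta^2$. It turns out that their factor is optimal for easy sets as a class, but can be removed entirely for the sets that motivated the problem.

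Our contributions are as follows.

- **An approximation scheme with optimal rank.** For orthogonally invariant $\mathcal C$, we find a solution of rank at most $k^*$ in randomized time $n^{O(\kappa^2\log\kappa)}m^{O(\kappa^{10}\log\kappa)}$ (Theorem 4.3). The exponent does not depend on $k^*$, and nothing is assumed about the $A_i$ beyond their norms. This covers Schatten balls, their positive semi-definite (p.s.d.) parts, and density matrices.
- **Arbitrary spectral constraints.** The same guarantee holds when all eigenvalues are prescribed exactly (Theorem 4.1), or are confined to a possibly non-convex set (Theorem 4.2). To our knowledge, this is the first approximation scheme for the affine inverse eigenvalue problem.
- **The exact threshold for easy sets.** In general the factor $\lfloor\kappa^2\rfloor+1$ is achievable, and every factor below $\lceil\kappa^2\rceil$ is NP-hard (Theorem 3.1). This proves the conjectured quadratic hardness in the relaxed setting, where the statement is invariant under scaling.
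- **A lower bound on running time.** Under Gap-ETH, attaining the optimal rank takes time $(mn)^{\Omega(\kappa^2)}$ (Theorem 3.2). An exponent polynomial in $\kappa$ is therefore unavoidable.

The scheme uses online learning to find a subspace of dimension $O_\kappa(\sqrt{\log m})$ outside of which the constraints see only block averages of a solution. Outside the subspace, random rotations reproduce these averages without changing any eigenvalue. Inside it there are only $O_\kappa(\log m)$ parameters, which is few enough to guess.

## 2. Related Work and Background

Trace-norm minimization finds the optimal rank under restricted isometry (Recht et al., 2010). Without such assumptions, the general methods that we know pay for accuracy with rank. These include random projection (Barvinok, 2002; So et al., 2008), greedy methods (Hazan, 2008; Shalev-Shwartz et al., 2011), and the algorithms of Meka et al. (2008), which are the closest earlier work.

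Approximation schemes that keep the target rank exist for entrywise low-rank approximation and for Euclidean embedding (Cohen-Addad et al., 2023; Anderson et al., 2025; 2026). They concern different objectives and treat the rank as a constant. Enumerating a small net of measurement vectors is also an established technique (Alon et al., 2013; Barman, 2015; Brandão & Harrow, 2015). In our setting, the difficulty is to realize such a vector by a matrix with a given spectrum.

For spectral constraints, there are local methods (Chu & Golub, 2005; Garner et al., 2023), semi-definite relaxations (Candogan et al., 2019), and sufficient conditions for relaxations to be tight (Chandrasekaran et al., 2025).

On the hardness side, Chawin & Haviv (2025), strengthening Hardt et al. (2014), rule out a factor of order $1/(\epsilon^2\log(1/\epsilon))$ for p.s.d. completion with entrywise error $\epsilon$. In their instances the Frobenius norm, and hence $\kappa$, grows with $n$. Lower bounds for approximate Carathéodory theorems (Mirrokni et al., 2017) limit methods that average oracle answers, but do not apply to all algorithms. Discrepancy theory can improve such averaging when there are few constraints (Reis & Rothvoss, 2022).

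We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle A,X\rangle=\operatorname{Tr}(AX)$ for symmetric matrices. We assume $m,n\ge2$. Our algorithms use real arithmetic, with eigendecomposition, linear programming and Haar sampling as primitives of polynomial cost.

### 2.1. Rotations of Symmetric Matrices

**Theorem 2.1** (Meckes, 2019, Theorem 5.17). *Let $U_0,\dots,U_L$ be independent Haar-distributed special orthogonal matrices, each of order at least $\nu\ge4$. If $f$ is $K$-Lipschitz for the metric $(\sum_j\|U_j-U_j'\|_F^2)^{1/2}$, then $\Pr[f\ge\mathbb Ef+t]\le\exp(-(\nu-2)t^2/(24K^2))$.*

Let $U=I\oplus U_0\oplus\dots\oplus U_L$ and $\|A\|_F\le1$. The function $\langle A,UXU^T\rangle$ is $2\|X\|$-Lipschitz, so

$$\Pr\Big[\,|\langle A,\,UXU^T-\mathbb E\,UXU^T\rangle|>\eta\,\Big]\le2\exp\Big(-\frac{\nu\eta^2}{192\|X\|^2}\Big). \tag{1}$$

**Theorem 2.2** (Schur–Horn; Horn, 1954; Chan & Li, 1983). *Let $M$ be symmetric with eigenvalue vector $\mu$. A vector $z$ is the diagonal of $QMQ^T$ for some orthogonal $Q$ if and only if $z=\Gamma\mu$ for a doubly stochastic $\Gamma$. Such a $Q$ can be computed in polynomial time.*

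### 2.2. Multi-Prover Systems

A $p$-prover system has a set $\Omega$ of random strings. On string $\omega$, prover $j$ receives a question $q_j(\omega)$ with a constant number of permitted answers. A map $\pi_{j,\omega}$ converts the answer into a label from a constant-size set $\Sigma$. A strategy $\sigma$ for prover $j$ selects one answer per question, and so gives $\omega$ the label $\pi_{j,\omega}(\sigma(q_j(\omega)))$.

**Theorem 2.3** (Feige, 1998, Section 2). *For all $p\ge2$ and $\gamma>0$, a 3-CNF formula can be mapped in polynomial time to a $p$-prover system with the following properties. If the formula is satisfiable, there are strategies under which all provers give each $\omega$ the same label. Otherwise, under any strategies, the $p$ labels are pairwise distinct for at least $(1-\gamma)|\Omega|$ strings.*

## 3. Computational Complexity

We use the relaxed notion of approximation of Meka et al. (2008).

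**Definition 3.1.** A matrix $X\in\mathcal C$ is *$\epsilon$-feasible* if $\operatorname{Tr}(A_iX)\ge b_i-\epsilon$ for all $i$. It is a *$(c,\epsilon)$-approximate solution* if also $\operatorname{rank}(X)\le ck^*$.

Dividing $A_i$ by $\Delta$, $X$ by $D$ and $b_i$ by $\Delta D$ reduces any instance to $\Delta=D=1$ and $\epsilon=1/\kappa$.

**Theorem 3.1.** *Fix $\kappa>1$, and consider RMP over easy sets with $\Delta D/\epsilon=\kappa$.*

*(a) A $(\lfloor\kappa^2\rfloor+1,\epsilon)$-approximate solution can be found in polynomial time.*

*(b) For every $c<\lceil\kappa^2\rceil$, finding a $(c,\epsilon)$-approximate solution is NP-hard. This holds even when $\mathcal C$ consists of diagonal p.s.d. matrices and $m$ depends only on $\kappa$.*

*Proof.* Take $\Delta=D=1$.

(a) Let $T=\lfloor\kappa^2\rfloor+1$ and $\tau=\epsilon-T^{-1/2}>0$. Run Algorithm 2 of Meka et al. with tolerance $\tau$. By the proof of their Theorem 4.2, it produces $O(\tau^{-2})$ matrices in $\mathcal C$, each of rank at most $k^*$, whose mean $\bar X$ is $\tau$-feasible.

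We now use Maurey's sampling argument. The mean of $T$ independent draws from this list has expected squared Frobenius distance at most $1/T$ from $\bar X$. Hence some choice of $T$ matrices has an $\epsilon$-feasible mean, of rank at most $Tk^*$. There are only constantly many choices to try.

(b) Let $T=\lceil\kappa^2\rceil$, so that $1\le T-1<\epsilon^{-2}$. Choose $p>T$ and $\alpha\in(0,1)$ with

$$\alpha^2\sqrt{1/(T-1)-1/p}>\epsilon .$$

Choose a finite set $\mathcal N\subset\mathbf 1^\perp\subset\mathbb R^p$ of vectors of norm at most one such that $\min_{a\in\mathcal N}a^Tu\le-\alpha\|u\|$ for all $u\perp\mathbf 1$. Choose $\gamma>0$ with $c(1+\gamma)<T(1-\gamma)$, and apply Theorem 2.3. By adding unused random bits, we may assume $p\le\gamma|\Omega|$.

Identify diagonal matrices with vectors indexed by $[p]\sqcup(\Omega\times\Sigma)$. Fix $\beta>0$ with $\alpha^2+\beta^2|\Omega|\le1$. For a strategy $\sigma$ of prover $j$, put

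$$v_{j,\sigma}=\alpha e_j+\beta\sum_{\omega\in\Omega}e_{(\omega,\ \pi_{j,\omega}(\sigma(q_j(\omega))))}.$$

Let $\mathcal C$ be the convex hull of these vectors. The constraints are $a^Tx_{[p]}\ge0$ for $a\in\mathcal N$. All of these data can be chosen rational.

The set $\mathcal C$ is easy. Each $v_{j,\sigma}$ has rank $1+|\Omega|$, and by non-negativity no point of $\mathcal C$ has smaller rank. The oracle therefore only needs to maximize a linear function over the $v_{j,\sigma}$. It does so by trying each $j$ and choosing the best answer to each question separately.

If the formula is satisfiable, average the $p$ vectors given by the agreeing strategies. The average is feasible, so $k^*\le p+|\Omega|\le(1+\gamma)|\Omega|$.

Suppose the formula is unsatisfiable and $x$ is $\epsilon$-feasible. Write $x$ as a convex combination of the $v_{j,\sigma}$, with total weight $\mu_j$ on prover $j$. Then $x_{[p]}=\alpha\mu$. If $\mu$ had at most $T-1$ nonzero entries, we would have

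$$\|\mu-\mathbf 1/p\|^2=\|\mu\|^2-1/p\ge 1/(T-1)-1/p,$$

and some constraint would be violated by more than $\epsilon$. So strategies of $T$ distinct provers have positive weight. Their labels are distinct on at least $(1-\gamma)|\Omega|$ strings, which gives

$$\operatorname{rank}(x)\ge T(1-\gamma)|\Omega|>c(1+\gamma)|\Omega|.$$

The rank of a $(c,\epsilon)$-approximate solution thus decides satisfiability. □

Invariant sets escape this hardness, but at a price in running time. We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi & Raghavendra, 2017) in its bounded-occurrence form. It concerns 3-CNF formulas with $N$ variables, each occurring in at most $B$ clauses. For some constants $c_0,\gamma_0,B>0$, it asserts that no randomized $O(2^{c_0N})$-time algorithm distinguishes satisfiable formulas from those in which every assignment falsifies at least $\gamma_0N$ clauses.

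**Theorem 3.2.** *Assume Gap-ETH, and let $\mathcal C$ be the p.s.d. part of the unit Frobenius ball. There is $c>0$ such that, for every sufficiently large fixed $\kappa$, no randomized algorithm finds $(1,\epsilon)$-approximate solutions in time $O((mn)^{c\kappa^2})$.*

*Proof.* Pad the formula so that $N=k^2$, and negate each variable independently with probability $1/2$. View assignments as $k\times k$ sign matrices. For convenience, scale the radius of $\mathcal C$ to $10k$ and the tolerance to $10k\epsilon$. For

$$X=\begin{pmatrix}X_{11}&S\\S^T&X_{22}\end{pmatrix}\in\mathbb R^{2k\times 2k},$$

consider the following $O(N)$ basic inequalities:

- $X_{11}=\sqrt k\,I$, written as two inequalities per entry;
- $-1\le S_{ab}\le1$ for all $a,b$;
- for each clause with $w\le3$ literals, the literals evaluated at $S$ sum to at least $2-w$;
- $\operatorname{Tr}(X_{22})/\sqrt k\ge k$.

Their left sides form a linear map of norm $O(1)$, and their right sides form a vector of norm $O(k)$.

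Split the inequalities into $g$ groups of size $O(N/g)$. For each subset of each group, take a $1/2$-net of the non-negative unit vectors supported on that subset. The corresponding weighted sums are the constraints of our instance. There are $m\le g\,2^{O(N/g)}$ of them. After rescaling to $D=1$, we may take $\Delta$ to be a constant independent of $g$.

For an $\epsilon$-feasible $X$, consider the net on the violated inequalities of a group. It shows that their violations have Euclidean norm at most $20k\epsilon$. All violations together thus have norm at most $\tau k$, where $\tau=20\epsilon\sqrt g$. We will have $\tau\le1$.

If the formula is satisfiable, a fixed satisfying assignment becomes a uniformly random sign matrix $S$, so $\|S\|\le3\sqrt k$ with probability $1-o(1)$. Take $X_{11}=\sqrt kI$ and $X_{22}=S^TS/\sqrt k$. Then $X$ is p.s.d. of rank $k$, with eigenvalues at most $10\sqrt k$, and it is feasible.

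Conversely, let $X$ be $\epsilon$-feasible of rank at most $k$. Write $X_{11}=FF^T$, $S=FG^T$ and $X_{22}=GG^T$ with $F,G$ square. Since $\|F^TF-\sqrt kI\|_F=\|FF^T-\sqrt kI\|_F\le\tau k$, we get

$$\|S\|_F^2=\langle F^TF,G^TG\rangle\ge\sqrt k\operatorname{Tr}(X_{22})-\tau k\|X_{22}\|_F\ge(1-11\tau)N .$$

For real $x$ and $u=\max(|x|-1,0)$, we have $(|x|-1)^2\le1-x^2+2u+2u^2$. Over the entries of $S$, $\sum u^2\le\tau^2N$ and $\sum u\le\tau N$. Hence $\|S-\operatorname{sign}(S)\|_F^2\le15\tau N$.

Consider a clause falsified by $\operatorname{sign}(S)$. Either its inequality is violated at $S$ by at least $1$, or one of its variables moves by at least $1/3$ in the rounding. There are at most $(\tau^2+135B\tau)N$ such clauses. This is less than $\gamma_0N$ when $\tau$ is at most a suitable constant $\tau_0$.

Take $g=\lfloor(\tau_0/(20\epsilon))^2\rfloor$. For large $N$, the instance has size $2^{O(N/\kappa^2)}$ and can be built in that time. The supposed algorithm would solve the gap problem in time $2^{O(c+\kappa^{-2})N}$, contradicting Gap-ETH. □

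## 4. Methodology

Our approach fixes the spectrum first and then uses only orthogonal conjugations. Let $\mathcal M(\lambda)$ be the set of symmetric matrices with eigenvalues $\lambda\in\mathbb R^n$.

**Theorem 4.1.** *Let $A_1,\dots,A_m$ be symmetric with $\|A_i\|_F\le1$, let $\|\lambda\|\le1$, and let $0<\epsilon\le1/2$. Suppose some $X^*\in\mathcal M(\lambda)$ satisfies $\langle A_i,X^*\rangle\ge b_i$ for all $i$. Then a randomized algorithm finds, with probability at least $2/3$, a matrix $X\in\mathcal M(\lambda)$ with $\langle A_i,X\rangle\ge b_i-\epsilon$ for all $i$. It runs in time $m^{O(\epsilon^{-10}\log(1/\epsilon))}\,n^{O(1)}$.*

Order $\lambda$ by decreasing absolute value, so that $\lambda_j^2\le1/j$. Set

$$\eta=\frac1{\lceil30/\epsilon\rceil},\quad \ell=192\ln(8m),\quad s=\lceil\sqrt\ell\,\rceil,\quad d=\frac s{\eta^2},\quad r=\frac s{\eta^4},\quad h=\frac s{\eta^6}.$$

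In Sections 4.1–4.3 we assume

$$n\ge2r\qquad\text{and}\qquad\lambda_1^2\le\eta^4n/\ell. \tag{2}$$

This assumption is removed in Section 4.4.

### 4.1. Block Structure via Online Learning

To each symmetric matrix $Y$ we associate a decomposition $\mathbb R^n=V\oplus V_0\oplus\dots\oplus V_L$. It is built from an orthonormal eigenbasis of $Y$, with all choices made by a fixed rule.

- $V$ is spanned by the $r$ eigenvectors whose eigenvalues are largest in absolute value.
- $V_0$ is spanned by the $n_0=\lceil\eta^2n\rceil$ eigenvectors whose eigenvalues are smallest in absolute value.
- The other eigenvectors are sorted by signed eigenvalue and cut into consecutive groups of sizes $n_j\in[d,2d]$. These span $V_1,\dots,V_L$.

By (2), $d\le n_0\le2\eta^2n$ and $n-r-n_0\ge n/4\ge d$, so this is possible. We call the eigenbasis, listed with $V$ first, the *basis of $Y$*. Let $P$ and $P_j$ be the projections onto $V$ and $V_j$, and define

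$$\mathcal E_Y(X)=PXP+\sum_{j=0}^L\frac{\operatorname{Tr}(P_jX)}{n_j}P_j .$$

The map $\mathcal E_Y$ is an orthogonal projection on the space of symmetric matrices. If $U=I_V\oplus U_0\oplus\dots\oplus U_L$ with independent Haar $U_j\in SO(V_j)$, then $\mathbb E\,UXU^T=\mathcal E_Y(X)$.

**Lemma 4.1.** $\|Y-\mathcal E_Y(Y)\|_F\le2\eta\|Y\|_F$.

*Proof.* The squared left side is the sum, over the groups $V_j$, of the squared deviations of the eigenvalues from their group mean. The group $V_0$ contributes at most $(n_0/n)\|Y\|_F^2\le2\eta^2\|Y\|_F^2$.

For $j\ge1$, let $\rho_j$ be the difference between the largest and smallest eigenvalue in group $j$. The group contributes at most $n_j\rho_j^2/4\le d\rho_j^2/2$. All these eigenvalues have absolute value at most $\|Y\|_F/\sqrt r$, so $\sum_j\rho_j\le2\|Y\|_F/\sqrt r$. Together these groups contribute at most $2d\|Y\|_F^2/r=2\eta^2\|Y\|_F^2$. □

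We next show that a short sequence of perceptron-type updates

$$Y\leftarrow Y+\xi\eta\,(A_i-\mathcal E_Y(A_i)),\qquad i\in[m],\ \xi\in\{\pm1\}, \tag{3}$$

reaches a decomposition for which the constraints cannot distinguish $X^*$ from its block average. The potential argument is that of weak regularity (Frieze & Kannan, 1999; Trevisan et al., 2009). The tests depend on the current iterate, as they do in multicalibration (Hébert-Johnson et al., 2018).

**Lemma 4.2.** *Starting from $Y=0$, some sequence of at most $\eta^{-2}$ updates (3) produces a $Y$ with $|\langle A_i,X^*-\mathcal E_Y(X^*)\rangle|\le5\eta$ for all $i$.*

*Proof.* We maintain $\|X^*-Y\|_F\le1$, and hence $\|Y\|_F\le2$. Suppose the conclusion fails for $i$. Since $\mathcal E_Y$ is self-adjoint, there is a sign $\xi$ such that $G=\xi(A_i-\mathcal E_Y(A_i))$ has $\langle G,X^*\rangle>5\eta$. Also $\|G\|_F\le1$, and Lemma 4.1 gives

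$$|\langle G,Y\rangle|=|\langle A_i,Y-\mathcal E_Y(Y)\rangle|\le4\eta .$$

Thus $\langle G,X^*-Y\rangle>\eta$, and

$$\|X^*-Y-\eta G\|_F^2\le\|X^*-Y\|_F^2-\eta^2 .$$

This can happen at most $\eta^{-2}$ times. □

### 4.2. Placing the Spectrum via Random Frames

An $a\times t$ *frame* is a matrix with orthonormal columns. We record two standard facts.

**Lemma 4.3.** *Let $W$ be an $a\times t$ frame.*

*(a) A uniformly random frame $W'$ has $\|W'-W\|\le\eta$ with probability at least $(\eta/3)^{at}$.*

*(b) If $W'$ is a frame with $\|W'-W\|\le\eta$, there is an orthogonal $R$ with $RW=W'$ and $\|R-I\|\le4\eta$. Conjugation by $R$ or $R^T$ moves any $X$ by at most $8\eta\|X\|_F$ in Frobenius norm.*

*Proof.* (a) By comparing volumes in $\mathbb R^{at}$, a maximal $\eta$-separated set of frames has at most $(3/\eta)^{at}$ elements. The balls of radius $\eta$ around them cover all frames. By invariance, all balls of this radius centered at frames have the same probability.

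(b) Let $\Pi=WW^T$, $\Pi'=W'W'^T$ and $M=W'W^T+(I-\Pi')(I-\Pi)$. Then

$$M-I=(W'-W)W^T-\Pi'(I-\Pi).$$

Since $\|\Pi'(I-\Pi)\|=\|(I-\Pi)(W'-W)\|\le\eta$, we have $\|M-I\|\le2\eta$. The orthogonal matrix $R=M(M^TM)^{-1/2}$ is therefore within $2\eta$ of $M$, and within $4\eta$ of $I$. Finally, $MW=W'$ and $M^TW'=W$ give $M^TMW=W$, so $RW=W'$. The last claim follows from the triangle inequality. □

Fix $Y$ and work in its basis. Let $\Theta=\operatorname{diag}(\lambda)$. Draw a uniform $\min(n,h+r)\times r$ frame and pad it with zero rows to an $n\times r$ frame $W'$. Complete $W'$ to an orthogonal matrix $O'$, and set

$$Z=O'^T\Theta O'. \tag{4}$$

**Lemma 4.4.** *With probability at least $(\eta/3)^{2hr}$, there is an orthogonal $Q$ fixing $V$ pointwise such that $\|X^*-QZQ^T\|_F\le12\eta$.*

*Proof.* Write $X^*=O^T\Theta O$, and let $W$ be the first $r$ columns of $O$. If $n\le h+r$, put $R_1=I$. Otherwise apply Householder triangularization to the last $n-h$ rows of $W$. This gives a product $R_1$ of at most $r$ reflections that fixes the first $h$ coordinate vectors, with $R_1W$ vanishing below row $h+r$.

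The matrix $R_1-I$ has rank at most $r$, so $\|R_1-I\|_F\le2\sqrt r$. Conjugation by $R_1$ affects only the part of $\Theta$ beyond index $h$, which has operator norm at most $h^{-1/2}$. Therefore

$$\|R_1^T\Theta R_1-\Theta\|_F\le4\sqrt{r/h}=4\eta .$$

By Lemma 4.3(a), $\|W'-R_1W\|\le\eta$ with the stated probability. In that event, Lemma 4.3(b) gives $R_2$ with $R_2R_1W=W'$. The matrix $O''=R_2R_1O$ satisfies $\|O''^T\Theta O''-X^*\|_F\le4\eta+8\eta$, and it has the same first $r$ columns as $O'$. Take $Q=O''^TO'$. □

### 4.3. Rounding via Random Rotations

Averaging over blocks changes the spectrum. The next lemma reproduces the measurements of the average while keeping the spectrum intact.

**Lemma 4.5.** *Given $Y$ and $Z'\in\mathcal M(\lambda)$, one can sample in polynomial time an $X\in\mathcal M(\lambda)$ such that, with probability at least $1/2$, $|\langle A_i,X-\mathcal E_Y(Z')\rangle|\le5\eta$ for all $i$.*

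*Proof.* Write $Z'=Z_1+Z_2$, where $Z_1$ consists of the terms of an eigendecomposition with eigenvalues $\lambda_1,\dots,\lambda_s$. Then $\|Z_2\|^2\le1/s$.

The small blocks do not give enough concentration for $Z_1$, so we first move it out of them. The space $(I-P)\operatorname{range}(Z_1)$ has dimension at most $s\le n_0$. Hence a product $R$ of at most $s$ reflections, each fixing $V$ pointwise, maps it into $V_0$. The range of $RZ_1R^T$ then lies in $V\oplus V_0$.

This barely changes the block averages. The matrix

$$N=RZ'R^T-Z'=(R-I)Z'R^T+Z'(R-I)^T$$

has rank at most $2s$, Frobenius norm at most $2$, and $PNP=0$. The sum $\sum_j|\operatorname{Tr}(P_jN)|$ is at most the trace norm of $N$, and so at most $2\sqrt{2s}$. It follows that

$$\|\mathcal E_Y(N)\|_F^2=\sum_j\frac{\operatorname{Tr}(P_jN)^2}{n_j}\le\frac{8s}d<(3\eta)^2 .$$

Output $X=URZ'R^TU^T$, with $U$ as in Section 4.1. Its mean is $\mathcal E_Y(Z')+\mathcal E_Y(N)$. We apply (1) to its two parts separately.

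- The part $URZ_1R^TU^T$ depends only on $U_0$. We may take $\nu=n_0$, and (2) gives $n_0\eta^2\ge\ell\|Z_1\|^2$.
- For the part $URZ_2R^TU^T$, take $\nu=d$. Here $d\eta^2=s\ge\ell\|Z_2\|^2$.

For each $i$, each part deviates from its mean by more than $\eta$ with probability at most $2e^{-\ell/192}=1/(4m)$. By a union bound, with probability at least $1/2$ every error is at most $3\eta+\eta+\eta$. □

### 4.4. Feasibility with a Prescribed Spectrum

---

**Algorithm 1** One trial, assuming (2)

1. Set $Y=0$. Draw a number uniformly from $\{0,\dots,\eta^{-2}\}$ and perform that many updates (3), with independent uniform $i$ and $\xi$.
2. In the basis of $Y$, draw $Z$ as in (4). Let $\mu$ be the eigenvalues of its lower right block of order $n-r$.
3. By linear programming, find a doubly stochastic $\Gamma$ such that
$$\big\langle A_i,\ \mathcal E_Y\big(PZP+\operatorname{diag}(0,\Gamma\mu)\big)\big\rangle\ge b_i-17\eta\quad\text{for all }i.$$
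If there is none, abandon the trial.
4. By Theorem 2.2, find an orthogonal $Q'$ fixing $V$ pointwise such that the lower right block of $Z'=Q'ZQ'^T$ has diagonal $\Gamma\mu$.
5. Return the matrix $X$ obtained from $Y$ and $Z'$ by Lemma 4.5.

---

*Proof of Theorem 4.1.* First assume (2). Step 1 produces the matrix $Y$ of Lemma 4.2 with probability at least $(4m)^{-1/\eta^2}$. Suppose that it does, and that Step 2 succeeds in the sense of Lemma 4.4. Since $\mathcal E_Y$ is a contraction,

$$\langle A_i,\mathcal E_Y(QZQ^T)\rangle\ge\langle A_i,\mathcal E_Y(X^*)\rangle-12\eta\ge b_i-17\eta .$$

The map $\mathcal E_Y$ depends only on the upper left $r\times r$ block and the diagonal of its argument. The matrix $QZQ^T$ has the same upper left block as $Z$, and its lower right block has eigenvalues $\mu$. By Theorem 2.2, the program in Step 3 is feasible.

Step 4 then gives $Z'\in\mathcal M(\lambda)$ with $\langle A_i,\mathcal E_Y(Z')\rangle\ge b_i-17\eta$. With probability at least $1/2$, Step 5 returns a matrix in $\mathcal M(\lambda)$ whose violations are at most $22\eta$.

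We now remove (2) by guessing the leading eigenvectors. If $n<4r$, let $t=n$. Otherwise let $t$ be the number of indices with $\lambda_j^2>\eta^4n/(2\ell)$. In the latter case $nt\le2\ell/\eta^4\le2r^2$, so $t\le n/2$. In both cases $nt\le16r^2$.

Draw a uniform $n\times t$ frame $F$, and let $H=F\operatorname{diag}(\lambda_1,\dots,\lambda_t)F^T$. Apply Lemma 4.3 to the first $t$ eigenvectors of $X^*$. With probability at least $(\eta/3)^{16r^2}$, some conjugate of $X^*$ within Frobenius distance $8\eta$ of $X^*$ has the form $H+X'$. Here $X'$ acts on the orthogonal complement of the range of $F$ and has eigenvalues $\lambda_{t+1},\dots,\lambda_n$.

If $t=n$, return $H$. Otherwise restrict each $A_i$ to this complement, and replace $b_i$ by $b_i-\langle A_i,H\rangle-8\eta$. The matrix $X'$ is feasible for the new instance. That instance satisfies (2), because its dimension is at least $n/2\ge2r$. Run Algorithm 1 on it and add $H$ to the result. The total violation is at most $30\eta\le\epsilon$.

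A trial takes time polynomial in $m$, $n$ and $1/\eta$. It succeeds with probability at least

$$\tfrac12\,(4m)^{-1/\eta^2}\,(\eta/3)^{16r^2+2hr}=m^{-O(\eta^{-10}\log(1/\eta))},$$

because $r^2\le hr=s^2\eta^{-10}$ and $s^2=O(\log m)$. Success can be checked, so independent repetition completes the proof. □

### 4.5. Rank Minimization via Spectral Search

It remains to choose the spectrum. Call a subset $\Lambda$ of the unit ball of $\mathbb R^n$ *searchable* if it has the following procedure. Given $y$ and $\delta$, the procedure runs in time $\operatorname{poly}(n,1/\delta)$ and returns either a point of $\Lambda$ or nothing. Whenever $y$ is within $\delta$ of a point of $\Lambda$, it returns a point within $5\delta$ of $y$.

**Lemma 4.6.** *For $0<\delta\le1/2$, a $\delta$-net for the non-increasing vectors in the unit ball of $\mathbb R^n$ can be listed in time $n^{O(\delta^{-2}\log(1/\delta))}$.*

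*Proof.* By treating the positive and negative parts separately, it suffices to approximate non-negative non-increasing vectors $x$ to within $\delta/2$. We use the geometric partition of Birgé (1987).

Let $\gamma=\delta^2/16$, $j_0=1$ and $j_{t+1}=\lceil(1+\gamma)j_t\rceil$. Cut $[n]$ into the $J=O(\gamma^{-1}\log n)$ intervals that start at the $j_t$. On each interval, replace $x$ by its last value there, obtaining $\bar x$ with $0\le\bar x\le x$. At most $\gamma j_t$ entries change in interval $t$. With $x_{n+1}=0$, telescoping within each interval gives

$$\|x-\bar x\|^2\le\sum_j(x_j^2-\bar x_j^2)\le\gamma\sum_jj\,(x_j^2-x_{j+1}^2)=\gamma\|x\|^2 .$$

The vector $\bar x$ lies in the unit ball of a fixed $J$-dimensional space. A cubic lattice gives a $\delta/4$-net of this ball with $O(1/\delta)^J$ points. □

**Theorem 4.2.** *Let $\Lambda$ be searchable and invariant under permutations of the coordinates. Theorem 4.1 holds with $\bigcup_{\lambda\in\Lambda}\mathcal M(\lambda)$ in place of $\mathcal M(\lambda)$, and with running time $n^{O(\epsilon^{-2}\log(1/\epsilon))}m^{O(\epsilon^{-10}\log(1/\epsilon))}$.*

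*Proof.* Let $\delta=\epsilon/7$, and run the search procedure on every point of the net in Lemma 4.6. One of the returned vectors $\lambda$ is within $6\delta$ of the sorted spectrum of $X^*$. Replacing the eigenvalues of $X^*$ by $\lambda$ shows that $\mathcal M(\lambda)$ contains a solution for the right-hand sides $b_i-6\delta$. For each returned vector, run Theorem 4.1 with these right-hand sides and accuracy $\delta$. □

Call $\mathcal C$ *orthogonally invariant* if either of the following holds:

- it consists of symmetric matrices, and $U\mathcal CU^T=\mathcal C$ for all orthogonal $U$;
- $U_1\mathcal CU_2^T=\mathcal C$ for all orthogonal $U_1,U_2$.

After scaling to $D=1$, let $\Lambda_k$ be the set of vectors $x$ with at most $k$ nonzero entries and $\operatorname{diag}(x)\in\mathcal C$.

**Theorem 4.3.** *Let $\mathcal C$ be convex and orthogonally invariant, with searchable sets $\Lambda_k$, and let $\kappa\ge2$. For every feasible instance of RMP, a $(1,\epsilon)$-approximate solution can be found with probability at least $2/3$ in time $n^{O(\kappa^2\log\kappa)}m^{O(\kappa^{10}\log\kappa)}$.*

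*Proof.* Scale to $\Delta=D=1$. We try $k=0,1,\dots,n$ and return the first $\epsilon$-feasible matrix found. It suffices to succeed at $k=k^*$. In the symmetric case, replace each $A_i$ by its symmetric part and apply Theorem 4.2 to $\Lambda_k$.

In the two-sided case, sign changes and convexity show that $\Lambda_k$ is closed under decreasing the absolute values of entries. Let $\delta=\epsilon/7$. Search the net as before and take absolute values. One of the resulting vectors $\sigma\in\Lambda_k$ is within $6\delta$ of the singular values of an optimal solution. Thus some $U_1\operatorname{diag}(\sigma)U_2^T$ is $6\delta$-feasible. This matrix is twice the upper right block of

$$\frac12\begin{pmatrix}U_1\\U_2\end{pmatrix}\operatorname{diag}(\sigma)\begin{pmatrix}U_1\\U_2\end{pmatrix}^T\in\mathcal M(\sigma,0).$$

On symmetric matrices of order $2n$, the functional $Z\mapsto\operatorname{Tr}(2A_iZ_{12})$ has norm at most $\sqrt2$. Theorem 4.1, applied after rescaling, finds $Z\in\mathcal M(\sigma,0)$ such that $X=2Z_{12}$ violates each constraint by at most $7\delta$.

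Let $J=I\oplus(-I)$. Since $Z\succeq0$,

$$\begin{pmatrix}0&X\\X^T&0\end{pmatrix}=Z-JZJ\preceq Z .$$

By Weyl's monotonicity theorem, the $j$-th largest singular value of $X$ is at most the $j$-th largest entry of $\sigma$. Hence $X\in\mathcal C$ and $\operatorname{rank}(X)\le k$. □

### 4.6. Discussion

**Oracle:** The single-constraint oracle already makes $\Lambda_k$ searchable whenever $\Lambda_n$ is closed under setting entries to zero. This includes all balls of orthogonally invariant norms and their p.s.d. parts.

To see this, note that the diagonal of any $X\in\mathcal C$ lies in $\Lambda_n$, by averaging over conjugations by diagonal sign matrices. Binary search with the oracle therefore optimizes linear functions over $\Lambda_n$ to any accuracy. If $y$ is within $\delta$ of $\Lambda_k$, the Frank–Wolfe method (Jaggi, 2013) finds $x\in\Lambda_n$ within $2\delta$ of $y$. Keeping the $k$ entries of $x$ that are largest in absolute value moves it by at most $3\delta$.

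For other explicit sets, such as density matrices, one can project onto $\Lambda_k$ directly. A nearest point to a sorted $y$ can be taken sorted. It is then supported on the first $j$ and last $k-j$ coordinates for some $j$, so $k+1$ convex programs suffice.

**Other objectives:** Theorem 4.2 does not use convexity. It applies to any searchable sublevel set of a spectral function, and to sets defined by eigenvalue gaps or multiplicities.

**Limitations:** The exponent of our scheme is large, and we do not propose it as a practical method. Like the bound of Meka et al., our guarantee measures error relative to Frobenius norms. It does not give polynomial time when $\kappa$ grows with $n$, as it does in matrix completion with entrywise error.

## 5. Low-rank Kernel Learning

In the kernel learning problem of Meka et al. (2008), we are given a kernel $K_0$ with $\|K_0\|_F=1$, a rank bound $k$, and $m$ upper or lower bounds on squared distances $K_{aa}+K_{bb}-2K_{ab}$. The goal is a p.s.d. matrix of rank at most $k$ that meets these bounds and is closest to $K_0$. Their guarantee inflates the rank. Ours keeps it.

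**Corollary 5.1.** *Fix $D\ge1$ and $\epsilon\in(0,1)$, and suppose an optimal kernel $K^*$ has $\|K^*\|_F\le D$. A randomized algorithm, running in time polynomial in $m$ and $n$ uniformly in $k$, finds with probability at least $2/3$ a matrix $K\succeq0$ of rank at most $k$ that meets every distance bound to within $\epsilon$ and satisfies*

$$\|K-K_0\|_F^2\le\|K^*-K_0\|_F^2+\epsilon .$$

*Proof.* Let $\delta=\epsilon/5$. Enumerate multiples $\rho\in[0,D^2+\delta]$ and $\beta\in[-D-\delta,D]$ of $\delta$. For each pair, apply Theorem 4.3 with tolerance $\delta$ to the set $\{K\succeq0:\|K\|_F^2\le\rho\}$. Use the distance bounds, whose matrices have Frobenius norm $2$, and the extra constraint $\langle K_0,K\rangle\ge\beta$. Distance bounds larger than $2\sqrt\rho$ in absolute value are vacuous or infeasible, so $\kappa$ is bounded in terms of $D$ and $\epsilon$. Among the outputs of rank at most $k$, return the one closest to $K_0$.

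For one pair, $0\le\rho-\|K^*\|_F^2\le\delta$ and $0\le\langle K_0,K^*\rangle-\beta\le\delta$. The kernel $K^*$ is feasible for this pair, so a successful run outputs a matrix of rank at most $k$ with

$$\|K-K_0\|_F^2\le\rho-2(\beta-\delta)+1\le\|K^*-K_0\|_F^2+5\delta .\qquad\square$$

## 6. Conclusion

At fixed relative accuracy, the approximability of rank minimization over polyhedra depends on the symmetry of the convex set. For general easy sets the best factor is $\lceil\kappa^2\rceil$, up to an additive $1$ when $\kappa^2$ is an integer. For orthogonally invariant sets with searchable spectra it is $1$.

Several questions remain. The best exponent in the running time lies between order $\kappa^2$ and order $\kappa^{10}\log\kappa$. We do not know whether the scheme can be made deterministic. It would also be useful to know which weaker symmetries of $\mathcal C$ still permit the optimal rank.
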